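\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\NK}{\mathcal{N}_K}

\begin{document}
\title{Network Density and the Limits of Imitative Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequential social learning when all agents use one rule that treats neighbors symmetrically and responds monotonically to their actions. The rule is otherwise arbitrary and may randomize. Let $K\ge2$ bound the number of neighbors. Let $\lambda$ be the largest likelihood ratio that a private signal can provide in favor of a state, taking the smaller value if the two states differ. If $K<\lambda$, some such rule learns the state almost surely on every network with finite memory. If signals are bounded and $K>\lambda$, none does: any rule that overcomes a ``royal family'' of permanently observed early movers herds on the wrong state, with positive probability, on another such network. For light-tailed signals, including bounded and Gaussian ones, we also find the exact limit on how fast a rule can overcome the royal family without causing such herds. In particular, exponentially fast learning on all finite-memory networks is possible if and only if $\ln K$ is below both Kullback--Leibler divergences between the signal distributions.
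\end{abstract}

\newpage

\section{Introduction}

Suppose people form opinions one after another, each consulting a few predecessors and some evidence of her own. A shopper reads several reviews, or a physician asks several colleagues. She can see how confident her sources are, but usually not when they made up their minds or whom they consulted. One source may summarize a long chain of experience while another repeats an early guess. Several may be passing on the same evidence.

Dasaratha and He (2020) analyze one rule for this situation. Their naive agents treat all observed opinions as independent, which requires no knowledge of the network or the order of moves. With Gaussian signals, this rule fails to learn whenever all but finitely many agents have two or more neighbors. On their uniformly weighted networks, density raises the probability of a wrong herd, and early accuracy trades off against long-run accuracy. These findings concern a rule that counts the same evidence many times. So we ask: would a better rule of thumb avoid them, or is density harmful to imitation as such?

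We call a rule \emph{imitative} if it treats neighbors symmetrically and never responds to a higher observed action by choosing a lower one. All agents use the same rule. It may be nonlinear, discontinuous, and randomized, and it may be tailored to the signal distribution and to the bound $K$ on the number of neighbors. It may not be tailored to the network. We test rules on networks with \emph{finite memory}. On these, each late agent observes at least one recent predecessor, and her other neighbors are either recent or among a fixed set of early movers. An agent who could identify her most recent neighbor would learn exponentially fast on all of them.

Our main result compares the number of neighbors with the strength of the best private signal. Let $\lambda$ be the largest likelihood ratio that a signal can provide in favor of a state, minimized over the two states. If $K<\lambda$, there is an imitative rule that learns almost surely on every finite-memory network. If signals are bounded and $K>\lambda$, there is none (Theorem~\ref{thm:main}). With binary signals that are correct with probability $p$, the critical accuracy is $p=K/(K+1)$.

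The impossibility comes from a conflict between two known obstacles to learning. The first is a royal family, a few early movers whom everyone observes. To overcome it, an agent must follow one confident neighbor even when her other $K-1$ neighbors are unconvinced. By monotonicity, she then follows a confident neighbor at least as far when the others are somewhat convinced. Her action is therefore at least as high as the \emph{most favorable} path of signals leading to her would make it. This creates the second obstacle, herding. When there are enough paths, some path in the false state looks like a typical path in the true state. The argument applies even to rules under which each agent copies only one neighbor and no signal is ever counted twice.

We then quantify the conflict, assuming that log-likelihood ratios have light tails. We compute the supremum of the exponential rates at which an imitative rule can overcome the royal family without herding on any finite-memory network (Theorem~\ref{thm:speed}). Let $C$ be the Chernoff information of a signal and $D$ the smaller of its two Kullback--Leibler divergences. For $K\le e^{C}$, the supremum equals the rate of an observer who sees every signal. It then falls strictly with $K$, and it is zero for $K\ge e^{D}$. For $K>e^D$, even a high enough polynomial rate forces wrong herds, on a network whose memory grows over time (Theorem~\ref{thm:poly}). For Gaussian signals with means $\pm1$ and variance $\sigma^2$, the critical number of neighbors for exponentially fast learning is $e^{2/\sigma^2}$.

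\subsection{Related Literature}

\subsubsection{Heuristic Learning on Networks}

The closest result is due to Eyster and Rabin (2014), who build on Eyster and Rabin (2010). They show that wrong herds arise under a broad class of rules in which agents imitate, on net, more than one predecessor. Proposition~3 of Dasaratha and He (2020) has a similar hypothesis, since it requires the weights on neighbors to sum to at least $1+\epsilon$. Neither result covers rules that avoid overcounting. Ours do, and we show where the impossibility ends. On the other hand, those results apply to broad classes of given networks, whereas ours exhibit one network on which a given rule fails.

The royal family is from Bala and Goyal (1998). Golub and Jackson (2010) show that prominent agents likewise obstruct DeGroot learning. Molavi, Tahbaz-Salehi, and Jadbabaie (2018) study general classes of heuristics when a fixed group interacts repeatedly. In a sequential model with binary actions, Arieli, Babichenko, and Mueller-Frank (2021) find an anonymous heuristic that learns when everyone observes all predecessors. We ask for one rule that works across networks.

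\subsubsection{Sequential Social Learning}

For Bayesian agents, learning turns on whether signals are bounded (Smith and S{\o}rensen, 2000), whether actions are rich (Lee, 1993), and whether observations expand (Acemoglu, Dahleh, Lobel, and Ozdaglar, 2011). Dasaratha and He (2019) study how the network limits the speed of Bayesian learning. For imitative rules with rich actions, we find that the numerical value of the bound on signals matters.

Cover (1969) and Drakopoulos, Ozdaglar, and Tsitsiklis (2013) ask, as we do, whether any decision rule can learn. Their constraint is a finite message set, and their agents know their positions. We borrow from this work the use of long runs of agreeing signals, and the use of bounded likelihood ratios to carry a Borel--Cantelli argument from one state to the other.

The statistical fact behind Section~\ref{sec:speed} is that an unusual path can hide in a tree. Arias-Castro, Cand\`es, Helgason, and Zeitouni (2008) find the threshold for detecting such a path. Our estimates on trees use standard methods from multiplicative cascades, branching random walks, and directed polymers (Kahane and Peyri\`ere, 1976; Biggins, 1976; Derrida and Spohn, 1988). Our contribution is the reduction from arbitrary imitative rules to a problem about paths, the resulting thresholds, and the rules that attain them.

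\section{Model}

\subsection{Sequential Social Learning on a Network}

The state $\omega\in\{0,1\}$ is uniformly distributed, and $\PP_\omega,\EE_\omega$ denote conditioning on it. Agents $n=1,2,\dots$ act once each, in order. Given $\omega$, their private signals $s_n$ are independent with distribution $F_\omega$. The distributions $F_0$ and $F_1$ are distinct and mutually absolutely continuous. Write $\tilde s_n=\ln\frac{dF_1}{dF_0}(s_n)$, and let
\[
\lambda_1=\operatorname{ess\,sup}\frac{dF_1}{dF_0},\qquad
\lambda_0=\operatorname{ess\,sup}\frac{dF_0}{dF_1},\qquad
\lambda=\min\{\lambda_0,\lambda_1\}\in(1,\infty].
\]
Signals are \emph{bounded} if $\lambda_0$ and $\lambda_1$ are both finite.

Agent $n$ observes the actions of a deterministic set of \emph{neighbors} $N(n)\subseteq\{1,\dots,n-1\}$. She then chooses $a_n\in(0,1)$, or equivalently the log action $\tilde a_n=\ln\frac{a_n}{1-a_n}$. Throughout, $K\ge2$ is an integer and $|N(n)|\le K$ for all $n$. A \emph{path} is a sequence of agents in which each observes the next.

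\begin{defn}
A network has \emph{finite memory} if there is an $L$ such that every agent $n>L$ has a neighbor in $\{n-L,\dots,n-1\}$, and all her neighbors lie in that set or in $\{1,\dots,L\}$. Let $\NK$ be the class of finite-memory networks in which each agent has at most $K$ neighbors.
\end{defn}

Finite memory implies \emph{expanding observations}, meaning that $\max N(n)\to\infty$. One member of $\NK$ has a special role.

\begin{defn}
In the \emph{royal network}, agents $1,\dots,K$ have no neighbors, and each agent $n>K$ observes agent $n-1$ and the \emph{royal family} $\{1,\dots,K-1\}$.
\end{defn}

\subsection{Imitative Rules}

Each agent has a private type $u_n$, uniform on $[0,1]$. Types are independent of each other, of the signals, and of the state. We call $(s_n,u_n)$ her \emph{data}. A \emph{rule} is a list of measurable real-valued functions $f_0,\dots,f_K$, and under it
\[
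\tilde a_n=f_{|N(n)|}\bigl(s_n,u_n;(\tilde a_j)_{j\in N(n)}\bigr).
\]

\begin{defn}
A rule is \emph{imitative} if each $f_k(s,u;x_1,\dots,x_k)$ is symmetric and nondecreasing in $(x_1,\dots,x_k)$.
\end{defn}

The naive rule $\tilde a_n=\tilde s_n+\sum_{j\in N(n)}\tilde a_j$ is imitative. So are the rules that replace the sum by a mean, a median, or the most confident neighbor. Types allow both randomization and populations that mix several heuristics. We place no restriction on how an agent uses her own signal, and we do not require that she optimize.

\subsection{Learning, Mislearning, and Speed}

\begin{defn}
A rule \emph{learns} on a network if $a_n\to\omega$ almost surely. It \emph{mislearns} if $a_n\to1-\omega$ with positive probability. Its \emph{speed} is
\[
\liminf_{n\to\infty}\,-\frac1n\ln\EE\bigl[(a_n-\omega)^2\bigr].
\]
\end{defn}

A rule with positive speed has summable losses, so it learns.

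\begin{rem}\label{rem:both}
Neither symmetry nor monotonicity limits learning alone. Without symmetry, each agent can add $\tilde s_n$ to the log action of her most recent neighbor. Then $\tilde a_n$ is a sum of at least $n/L$ independent log signals, so the speed is positive on all of $\NK$.

Without monotonicity, actions can carry a time stamp. Score each signal by a bounded integer whose mean is positive in state 1 and negative in state 0. Let each log action be a running score plus $1/(d+2)$, where $d$ is the length of the longest path from the agent. She reads her neighbors' values of $d$ from the fractional parts, picks at random one with the largest value, and adds her score to his. The path followed is independent of the signals, so again the speed is positive on all of $\NK$.
\end{rem}

\section{Imitation and Learning}

We first bound the actions of an arbitrary imitative rule in terms of paths. We then determine when some imitative rule learns on all of $\NK$.

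\subsection{A Path-Based Bound on Actions}\label{sec:tournament}

All our negative results use the following networks. They are specified by an integer $m>K$, widths $W_j=K^{w_j}$ with integers $w_j\ge1$ for $j\ge0$, and heights $h_j\ge w_{j-1}$ for $j\ge1$.

\begin{defn}
A \emph{tournament network} begins with the first $m-1$ agents of the royal network and continues in stages.
\begin{itemize}
\item Stage 0 consists of $W_0$ \emph{finalists}. Each observes agent $m-1$ and the royal family.
\item Stage $j\ge1$ consists of $W_j$ disjoint complete $K$-ary trees with $h_j$ levels, whose roots are its finalists. Agents move level by level, starting from the leaves. Each agent other than a leaf observes her $K$ children. Each leaf observes $K$ finalists of stage $j-1$. These are assigned so that the leaves of every bottom subtree with $w_{j-1}$ levels together observe each finalist of stage $j-1$ exactly once.
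\end{itemize}
\end{defn}

In a tournament network, observations expand and nobody is observed infinitely often. If the widths and heights are constant, the network belongs to $\NK$.

For an agent $v$ in any stage, all paths from $v$ to stage 0 have the same number $t(v)$ of links, and there are $K^{t(v)}$ of them. Let $z=(\tilde a_1,\dots,\tilde a_{K-1})$ be the log actions of the royal family. Given such a path $\pi=(v_t,\dots,v_0)$, set
\[
x_0=\tilde a_{v_0},\qquad x_i=f_K(s_{v_i},u_{v_i};x_{i-1},z),\qquad X(\pi)=x_t .
\]
So $X(\pi)$ is what $v$ would play if the agents on $\pi$ were lined up in the royal network. Let $V_v$ be the maximum of $X(\pi)$ over all paths from $v$ to stage 0.

\begin{lem}\label{lem:compare}
Suppose the rule is imitative. On the event that $V_v\ge\max_i z_i$ for every agent $v$ in every stage, we have $\tilde a_v\ge V_v$ for every such $v$.
\end{lem}

For the naive rule, Dasaratha and He (2020) express each action as a sum over paths. Lemma~\ref{lem:compare} gives a counterpart for every imitative rule: a lower bound by a maximum over paths.

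\subsection{Condition for Learning}\label{sec:condition}

\begin{thm}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] If $K<\lambda$, some imitative rule learns on every network in $\NK$.
\item[(b)] If signals are bounded and $K>\lambda$, no imitative rule learns on every network in $\NK$. Indeed, every imitative rule that learns on the royal network mislearns on a tournament network in $\NK$.
\end{enumerate}
\end{thm}

Part (b) assumes nothing about how quickly the rule learns on the royal network. The network on which it mislearns depends on the rule only through the length $m$ of the initial segment.

To see why $\lambda$ appears, suppose $K>\lambda_1$ and the state is 0. Since $F_0\ge F_1/\lambda_1$, we may think of each signal as drawn from $F_1$ with probability $1/\lambda_1$. An agent then has on average $K/\lambda_1>1$ neighbors with such signals, so long paths consisting entirely of them survive. With enough parallel trees, one stage can reproduce any pattern of data at least as often as a single path would in state 1.

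\begin{lem}\label{lem:simulate}
Suppose signals are bounded and $K>\lambda_1$. There are a constant width $W$ and a constant height $h$ with the following property. Fix a finalist $v$ and a measurable set $A$ of sequences of data of length $h$. In state 0, the probability that some path from a finalist of the next stage to $v$ has its data in $A$ is at least $\PP_1(A)$.
\end{lem}

Here the data of the path are listed in order of moves and exclude those of $v$, and $\PP_1(A)$ refers to $h$ independent agents in state 1. The lemma implies that the best value of $V$ among finalists rises at least as fast in state 0 as actions on the royal network rise in state 1. The remaining step is to show that, with positive probability, no agent at all falls below the royal family, so that Lemma~\ref{lem:compare} applies.

For part (a), we use a rule that becomes more confident after long runs of very strong signals. Fix $K'\in(K,\lambda)$. A signal is a \emph{hit} for a state if it has likelihood ratio above $K'$ in favor of that state and passes a private coin toss. Choose the coins so that a hit for $\omega$ has the same probability $p\in(0,\frac12]$ in state $\omega$, for both $\omega$. In the other state its probability is at most $p/K'$. Fix $\rho$ with $Kp/K'<\rho<p$. Each agent also privately \emph{draws} an integer $J\ge1$, with $\PP(J>\ell)=\rho^\ell$.

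Actions represent \emph{ranks} $(\ell,r)$, where $\ell\ge1$ and $0\le r<\ell$ are integers. Ranks are ordered lexicographically. The \emph{level} $\ell$ supports state 1 if it is even and state 0 if it is odd. An agent with rank $(\ell,r)$ plays $\tilde a=(-1)^\ell(\ell+r/\ell)$. Under the \emph{run rule}, she finds her rank as follows.
\begin{enumerate}
\item She takes the highest rank $(\ell,r)$ among her neighbors.
\item If her signal is a hit for the state that $\ell$ supports, she moves to $(\ell,r+1)$. Here $(\ell,\ell)$ is read as $(\ell+2,0)$, a move we call a \emph{promotion} from $\ell$. Otherwise she moves to $(\ell,0)$.
\item She adopts the higher of this rank and $(J,0)$.
\end{enumerate}
An agent with no neighbors adopts $(J,0)$.

At level $\ell$, promotions occur at a rate of about $p^\ell$ or more if the level supports the true state. If it supports the false state, the rate is at most $(Kp/K')^\ell$, even with all paths available. Draws above $\ell$ arrive at the intermediate rate $\rho^\ell$. So a wrong opinion is eventually displaced, while a correct one can stay ahead of the draws forever.

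\section{Speed of Learning and Network Density}\label{sec:speed}

The run rule is slow, and we now ask how fast imitation can be. In this section we assume \emph{light tails}: $\EE_\omega e^{\epsilon|\tilde s_n|}<\infty$ for some $\epsilon>0$ and both $\omega$. Bounded and Gaussian signals have light tails.

\subsection{The Speed Limit}

Let $\KL$ denote Kullback--Leibler divergence, and define
\[
D=\min\{\KL(F_1\|F_0),\KL(F_0\|F_1)\},\qquad
C=-\min_{0\le\theta\le1}\ln\EE_0e^{\theta\tilde s_n}.
\]
Then $0<C<D<\ln\lambda$. By Chernoff (1952), the best test based on $n$ signals errs with probability $e^{-Cn+o(n)}$, so no rule has speed above $C$. The trade-off between the two error exponents of a test is described by the functions of Hoeffding (1965),
\[
H_\omega(r)=\inf\{\KL(Q\|F_\omega):\KL(Q\|F_{1-\omega})\le r\},
\]
where $Q$ ranges over distributions of one signal. Put
\[
R(K)=\min\{C,\;H_0(\ln K),\;H_1(\ln K)\}.
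\]
This equals $C$ for $K\le e^C$, decreases strictly between $e^C$ and $e^D$, and vanishes for $K\ge e^D$.

\begin{thm}\label{thm:speed}
Suppose signals have light tails.
\begin{enumerate}
\item[(a)] For every $\alpha$ with $0<\alpha<R(K)$, some imitative rule has speed at least $\alpha$ on the royal network and positive speed on every network in $\NK$. Under the same rule, $a_n\to\omega$ in probability on every network with expanding observations and at most $K$ neighbors per agent.
\item[(b)] Every imitative rule whose speed on the royal network exceeds $R(K)$ mislearns on a tournament network in $\NK$.
\end{enumerate}
\end{thm}

Since the royal network is in $\NK$, we obtain a second threshold.

\begin{cor}
With light tails, an imitative rule with positive speed on every network in $\NK$ exists if and only if $K<e^D$.
\end{cor}

The intuition for (b) is as follows. In state 0, the $K^t$ paths of length $t$ include some whose signals look like a sample from $Q$, provided $\KL(Q\|F_0)<\ln K$. In state 1, the royal network produces such a sample with probability about $e^{-t\KL(Q\|F_1)}$. A rule whose loss is smaller than this must read these samples as evidence for state 1. By Lemma~\ref{lem:compare}, it then herds on state 1 in the tournament.

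The rule in (a) follows the most confident neighbor after discounting his confidence. Let $\bar x$ and $\underline x$ be the largest and smallest observed log actions, and let $\eta_n$ be a private standard normal variable. The \emph{discount rule} is
\begin{equation}\label{eq:discount}
\tilde a_n=\hat s_n+\psi(x^*),\qquad
x^*=\begin{cases}\bar x&\text{if }\bar x+\underline x+\delta\eta_n\ge0,\\ \underline x&\text{otherwise.}\end{cases}
\end{equation}
Here $\hat s_n$ is $\tilde s_n$ truncated to $[-b,b]$, and
\[
\psi(x)=\max\{x-c_1,0\}+\min\{x+c_0,0\}.
\]
The constants $b,\delta,c_0,c_1$ are positive, and an agent with no neighbors plays $\tilde a_n=0$. The discounts work as in the cumulative-sum test of Page (1954). They offset the gain from selecting among $K$ neighbors at each link, so denser networks need larger discounts. The noise lets society escape from an early mover who is confident and wrong.

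\subsection{Gaussian and Binary Signals}

If $F_1$ and $F_0$ are Gaussian with means $\pm1$ and variance $\sigma^2$, then $\lambda=\infty$, $D=2/\sigma^2$, and $C=1/(2\sigma^2)$. Between $e^C$ and $e^D$,
\[
R(K)=\Bigl(\frac{\sqrt2}{\sigma}-\sqrt{\ln K}\Bigr)^2 .
\]
At $\sigma^2=4$, the variance used in the experiment of Dasaratha and He (2021), we have $e^D<2$. Two neighbors are then too many for exponentially fast learning on all finite-memory networks.

If signals are binary and correct with probability $p>\frac12$, then $\lambda=p/(1-p)$, $e^D=\lambda^{2p-1}$, and $e^C=1/(2\sqrt{p(1-p)})$. With $K=2$, the critical accuracies are $2/3$ for learning, about $0.78$ for positive speed, and about $0.93$ for $R(K)=C$.

\subsection{Above the Speed Threshold}

When $K>e^D$, a rule that avoids wrong herds on all networks with expanding observations must be far slower than exponential.

\begin{thm}\label{thm:poly}
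Suppose signals have light tails and $K>e^D$. There is a finite $A$, depending only on $K$, $F_0$, and $F_1$, with the following property. Every imitative rule with $\EE[(a_n-\omega)^2]=O(n^{-A})$ on the royal network mislearns on a tournament network with growing widths.
\end{thm}

A loss of $n^{-A}$ is what an observer achieves with $O(\ln n)$ signals. So under any imitative rule that mislearns on no tournament network, infinitely many agents $n$ on the royal network do no better than such an observer. When $K<e^D$, the discount rule does as well there as an observer of a fixed fraction of all $n$ signals.

\section{Conclusion}

Density limits the worst-case performance of every rule that is symmetric, monotone, and common to all agents. Three measures of signal quality mark the limits. The Chernoff information determines how many neighbors imitation can handle without losing speed on the royal network. The Kullback--Leibler divergence determines how many it can handle while learning exponentially fast. The largest likelihood ratio determines how many it can handle while learning almost surely. By Remark~\ref{rem:both}, exponentially fast learning is restored at any density once agents can tell which of their sources is most recent.

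Theorem~\ref{thm:main} leaves open the boundary $K=\lambda$, and the case $K>\lambda$ when exactly one of $\lambda_0,\lambda_1$ is infinite. Its negative part concerns almost sure learning. We do not know whether some imitative rule achieves convergence in probability on all of $\NK$ when $K>\lambda$. We also have not treated rules that depend on the agent's own position.

\newpage
\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Proofs}

Exchanging the two states and negating all log actions preserves the class of imitative rules. We use this symmetry without further comment. Symbols introduced within a proof are local to it.

On a tournament network, let $\PP^*$ be the law under which signals are drawn from $F_1$ up to and including stage 0, and from $F_0$ afterward. It differs from $\PP_0$ in finitely many signals, so the two have the same null sets. By Lemma~\ref{lem:compare}, the rule mislearns if
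\begin{equation}\label{eq:goal}
\PP^*\bigl(V_v\ge\textstyle\max_iz_i\text{ for all }v,\text{ and }V_v\to\infty\bigr)>0 .
\end{equation}

We also use a standard fact about Galton--Watson processes $(Y_i)$ with $Y_0=1$, bounded offspring, and mean offspring $\mu>1$:
\begin{equation}\label{eq:gw}
\inf_i\PP(Y_i\ge\mu^i/2)>0 .
\end{equation}
It follows from $\EE Y_i^2=O(\mu^{2i})$ and the Paley--Zygmund inequality.

\subsection{Proof of Lemma \ref{lem:compare}}

\begin{proof}
We use induction on $t(v)$. If $t(v)=0$, then $V_v=\tilde a_v$. Otherwise, let $v'$ be the neighbor of $v$ on a maximizing path, and let $\pi'$ be the part of that path starting at $v'$. By induction, $\tilde a_{v'}\ge V_{v'}\ge X(\pi')$, and every other neighbor $v''$ has $\tilde a_{v''}\ge V_{v''}\ge\max_iz_i$. Symmetry and monotonicity give $\tilde a_v\ge f_K(s_v,u_v;X(\pi'),z)=V_v$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:simulate}}

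\begin{proof}
Let $\mu=K/\lambda_1>1$, and fix an integer $\kappa\ge2$ with $\mu^{\kappa-1}\ge2\lambda_1$. We take $W=K^w$ and $h=\kappa w$ for a large $w$.

Write $F_0=\lambda_1^{-1}F_1+(1-\lambda_1^{-1})F'$, where $F'$ is a probability distribution. Declare agents \emph{open} independently with probability $1/\lambda_1$. Draw the signals of open agents from $F_1$ and the others from $F'$.

Consider one tree. It has $K^{h-w}$ bottom subtrees with $w$ levels, each containing exactly one path from its top to $v$. Let $Y$ count those subtrees for which all $h-w$ agents above the subtree are open. Then $Y$ is generation $h-w$ of a Galton--Watson process with mean offspring $\mu$. By \eqref{eq:gw}, there is $c>0$, independent of $w$, such that
\[
Y\ge\mu^{h-w}/2\ge\lambda_1^w
\]
with probability at least $2c$. In each of these subtrees, the $w$ agents leading to $v$ are all open with probability $\lambda_1^{-w}$, independently. Hence the tree contains an open path from its root to $v$ with probability at least $2c(1-e^{-1})\ge c$.

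Let $\beta=1-\PP_1(A)$, and let $q$ be the probability that no path from the root to $v$ has its data in $A$. Given the set of open agents, the data on the first open path have the state-1 law. Therefore $q\le1-c(1-\beta)$. Looking at a single fixed path also gives $q\le\lambda_0^h\beta$.

The $W$ trees are independent, so we must show that $q^W\le\beta$. If $\beta\le\lambda_0^{-2h}$, then $q^W\le q^2\le\lambda_0^{2h}\beta^2\le\beta$. Otherwise, since $\beta\ln(1/\beta)\le1-\beta$,
\[
\ln(1/\beta)\le(1-\beta)\bigl(1+\ln(1/\beta)\bigr)\le(1-\beta)(1+2\kappa w\ln\lambda_0).
\]
Choose $w$ with $cK^w\ge1+2\kappa w\ln\lambda_0$. Then $q^W\le e^{-cW(1-\beta)}\le\beta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of part (a)]
We first check that the run rule is imitative. The absolute value of an action is strictly increasing in its rank. So steps 1 and 3 select the entry of largest absolute value from a list. That entry is the maximum if the maximum and minimum have a nonnegative sum, and the minimum otherwise. This is a symmetric nondecreasing function of the list. For fixed data, step 2 preserves the sign of the action and is weakly order-preserving on the ranks of each parity, so it is nondecreasing too. To define the rule on all real inputs, first round each input down to the nearest possible action.

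Fix a network in $\NK$ with memory $L$. We treat state 1; for state 0, exchange odd and even. The \emph{parent} of an agent $n>L$ is her most recent neighbor. Her \emph{lineage} consists of herself, her parent, her parent's parent, and so on, until it reaches one of the first $L$ agents. It has at least $n/L$ members. For $T\ge L$, the \emph{window at $T$} is $\{T-L+1,\dots,T\}$. The lineage of every later agent meets this window. An agent's level is at least that of each of her neighbors.

\emph{Step 1: wrong promotions stop.} Let $\ell$ be odd and large, and let $T=\lceil\ell\rho^{-\ell}\rceil$. The probability that some lineage starting in the window at $T$ contains no draw above $\ell$ is at most
\[
L(1-\rho^\ell)^{T/L-1}\le Le^{1-\ell/L}.
\]
Outside this event, every agent after $T$ has a parent with level above $\ell$, and so is not promoted from $\ell$.

A rank $(\ell,r)$ with $r\ge1$ can only be reached by a hit from a neighbor's rank $(\ell,r-1)$. So an agent promoted from $\ell$ starts a path of $\ell$ agents who all have hits for state 0. The probability that any of the first $T$ agents starts such a path is at most $T(Kp/K')^\ell$.

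Both bounds are summable in $\ell$, since $Kp/K'<\rho$. Almost surely, then, promotions occur from only finitely many odd levels. Consequently there is a finite $\ell^*$ such that any odd level above $\ell^*$ held by an agent was drawn by her or by an earlier agent.

\emph{Step 2: correct runs are frequent.} Fix $\beta\in(\rho,p)$. For even $\ell$ and $j\ge0$, put
\[
T_{\ell,j}=\lceil\rho^{-\ell}\beta^{-2j}\rceil,\qquad k=\ell+2j .
\]
For large $\ell$, a lineage starting in the window at $T_{\ell,j+1}$ has at least $\beta^{-k}/L$ members later than $T_{\ell,j}$. Split them into blocks of $k$ consecutive members. The probability that one of these $L$ lineages has no block consisting entirely of hits for state 1 is at most
\[
L(1-p^k)^{\lfloor\beta^{-k}/(kL)\rfloor}.
\]
This is summable over pairs $(\ell,j)$, because $p>\beta$. Almost surely, for all large $\ell$ and all $j$, every such lineage therefore has a block of hits.

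\emph{Step 3: the truth gets a head start.} For even $\ell$, let $A_\ell$ be the event that
\begin{enumerate}
\item[(i)] for every $j\ge0$, no agent $n\le T_{\ell,j+1}$ has an odd draw above $\ell+2j$; and
\item[(ii)] every lineage starting in the window at $T_{\ell,0}$ contains a draw equal to $\ell$.
\end{enumerate}
Condition (i) is an intersection of independent events, one for each agent. Each fails with probability at most $1/2$, and the failure probabilities sum to at most
\[
\sum_{j\ge0}T_{\ell,j+1}\rho^{\ell+2j}\le2\beta^{-2}\sum_{j\ge0}(\rho/\beta)^{2j}<\infty .
\]
So the probability of (i) is bounded below uniformly in $\ell$. Given (i), the draws remain independent, and each equals $\ell$ with probability at least $(1-\rho)\rho^{\ell-1}$. Each lineage in (ii) has at least $\rho^{-\ell}/L-1$ members, so for large $\ell$ it contains such a draw with probability bounded below. These $L$ events are increasing in the independent indicators $\mathbf 1\{J_n=\ell\}$. By Harris's inequality, their intersection has probability at least the product of their probabilities.

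Thus $\liminf_\ell\PP_1(A_\ell)>0$, and $A_\ell$ occurs infinitely often with positive probability. Changing finitely many draws affects only finitely many $A_\ell$. By Kolmogorov's zero--one law, $A_\ell$ occurs infinitely often almost surely.

\emph{Step 4: conclusion.} Take an even $\ell>\ell^*$, large enough for Step 2, for which $A_\ell$ occurs. By Step 1 and (i), no agent $n\le T_{\ell,j+1}$ holds an odd level above $\ell+2j$. We claim that every agent in or after the window at $T_{\ell,j}$ has level at least $\ell+2j$.

For $j=0$ this follows from (ii). Suppose it holds for $j$, and consider a block of $k=\ell+2j$ hits from Step 2. All its members and their parents have level at least $k$. Suppose its last mover had level exactly $k$. Then they all would, and each member's counter $r$ would exceed her parent's. This cannot happen $k$ times in a row, since $0\le r<k$. So the last mover has level above $k$, and hence at least $k+2$. Every lineage starting in the window at $T_{\ell,j+1}$ contains such a block, which proves the claim for $j+1$.

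Every agent $n$ with $T_{\ell,j}<n\le T_{\ell,j+1}$ therefore has an even level of at least $\ell+2j$. Hence $\tilde a_n\to\infty$.
\end{proof}

\begin{proof}[Proof of part (b)]
We may assume $K>\lambda_1$. Use the tournament network with the width and height from Lemma~\ref{lem:simulate}. We show that \eqref{eq:goal} holds for large $m$.

Let $X_n$ be the log action of agent $n$ on the royal network in state 1. Given $z$, the sequence $(X_n)_{n\ge K}$ is a time-homogeneous Markov chain. It is stochastically monotone because the rule is monotone. Let $\phi_y(x)$ be the probability, given $z$, that this chain started at $x$ is at or below $y$ at one of its next $2h$ steps. Then $\phi_y$ is nonincreasing.

By hypothesis, $X_n\to\infty$ almost surely. L\'evy's extension of the Borel--Cantelli lemma says that, up to a null set, adapted events occur finitely often exactly when their successive conditional probabilities are summable. Applying it along each residue class modulo $2h$ gives
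\begin{equation}\label{eq:levy}
\sum_{n\ge K}\phi_y(X_n)<\infty\quad\text{almost surely, for every }y.
\end{equation}

Now work under $\PP^*$. Let $\mathcal F_j$ be generated by all data through stage $j$, and let $M_j$ be the largest $V_v$ among the finalists of stage $j$. Apply Lemma~\ref{lem:simulate} to a maximizing finalist, with $A$ the set of data sequences that carry the royal chain from $M_j$ to a value above a given threshold. It follows that, given $\mathcal F_j$, the variable $M_{j+1}$ stochastically dominates the position after $h$ steps of the chain started at $M_j$. Also, $M_0$ dominates $X_m$ given $z$. Since the chain is monotone, generating both sequences from common quantiles yields a coupling with the same $z$ and with $M_j\ge X_{m+jh}$ for all $j$. Hence
\[
S_y:=\sum_{j\ge0}\phi_y(M_j)
\]
is stochastically dominated by $\sum_{n\ge m}\phi_y(X_n)$. By \eqref{eq:levy}, $S_y$ is almost surely finite, and $S_y\to0$ in probability as $m\to\infty$.

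Let $B_j(y)$ be the event that some agent in stage $j+2$ has $V_v\le y$. Each such agent has a path of at most $2h$ links to the maximizing finalist of stage $j$, and we can choose this path using only $\mathcal F_j$. The state-0 law of the new data on it has density at most $\lambda_0^{2h}$ with respect to the state-1 law. Therefore
\[
\PP^*(B_j(y)\mid\mathcal F_j)\le\Gamma\phi_y(M_j),
\]
where $\Gamma=WK^h\lambda_0^{2h}$ does not depend on $m$. For every $\epsilon>0$, this gives
\begin{equation}\label{eq:stop}
\sum_{j\ge0}\PP^*\Bigl(B_j(y)\text{ and }\sum_{i\le j}\phi_y(M_i)\le\epsilon\Bigr)\le\Gamma\epsilon .
\end{equation}
On $\{S_y\le\epsilon\}$, only finitely many $B_j(y)$ occur, almost surely. Letting $\epsilon$ and $y$ range over the positive integers shows that $V_v\to\infty$ almost surely.

Finally, fix $y$ with $\PP_1(\max_iz_i\le y)>1/2$. By \eqref{eq:stop},
\[
\PP^*\Bigl(\bigcup_jB_j(y)\Bigr)\le\Gamma\epsilon+\PP^*(S_y>\epsilon),
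\]
so the left side tends to 0 as $m\to\infty$. Each of the finitely many agents in stages 0 and 1 satisfies
\[
\PP^*(V_v\le y)\le\lambda_0^h\,\PP_1(X_{m+t(v)}\le y)\to0 .
\]
So for large $m$, with probability above $1/2$, every agent in every stage has $V_v>y$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:speed}}

We first record the standard parametrization of $H_0$ and $H_1$. The function $\Lambda(\theta)=\ln\EE_0e^{\theta\tilde s}$ is strictly convex and vanishes at $0$ and $1$. Let $Q_\theta$ have density $e^{\theta\tilde s-\Lambda(\theta)}$ with respect to $F_0$. Then
\begin{align*}
I_0(\theta)&:=\KL(Q_\theta\|F_0)=\theta\Lambda'(\theta)-\Lambda(\theta),\\
I_1(\theta)&:=\KL(Q_\theta\|F_1)=(\theta-1)\Lambda'(\theta)-\Lambda(\theta).
\end{align*}
On $[0,1]$, the function $I_0$ increases strictly from $0$ to $\KL(F_1\|F_0)$, and $I_1$ decreases strictly from $\KL(F_0\|F_1)$ to $0$. Both are continuous, and both equal $C$ at the point $\theta_*$ where $\Lambda'=0$. For every $Q$ and $\theta\in(0,1)$,
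\[
(1-\theta)\KL(Q\|F_0)+\theta\KL(Q\|F_1)=\KL(Q\|Q_\theta)-\Lambda(\theta),
\]
which is minimized at $Q=Q_\theta$. Hence $H_1(I_0(\theta))=I_1(\theta)$ and $H_0(I_1(\theta))=I_0(\theta)$. The stated shape of $R(K)$ follows.

\begin{proof}[Proof of part (a)]
The discount rule \eqref{eq:discount} is imitative, since $x^*$ is symmetric and nondecreasing in the observations and $\psi$ is nondecreasing.

\emph{Step 1: parameters.} Since $0<\alpha<R(K)$, we can choose $0<\theta_0<\theta_*<\theta_1<1$ with
\[
I_1(\theta_0)>\ln K,\qquad I_0(\theta_1)>\ln K,\qquad I_0(\theta_0)>\alpha,\qquad I_1(\theta_1)>\alpha .
\]
Set $c_1=\Lambda'(\theta_1)>0$ and $c_0=-\Lambda'(\theta_0)>0$. For every $\theta\in(0,1)$,
\[
\EE_1e^{-(1-\theta)(\tilde s-\Lambda'(\theta))}=e^{-I_1(\theta)},\qquad
\EE_0e^{\theta(\tilde s-\Lambda'(\theta))}=e^{-I_0(\theta)}.
\]
Put $\nu=1-\theta_0$ and $\mu=1-\theta_1$. By dominated convergence, a large truncation level $b$ gives
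\begin{equation}\label{eq:moments}
\rho:=K\,\EE_1e^{-\nu(\hat s+c_0)}<1,\qquad \EE_1e^{-\mu(\hat s-c_1)}<e^{-\alpha},
\end{equation}
together with the mirror-image inequalities in state 0. We treat state 1, as state 0 is symmetric. Note that $\psi(x)\ge x-c_1$ for all $x$, and that $\gamma:=(\EE_1\hat s-c_1)/5$ is positive by Jensen's inequality.

\emph{Step 2: the royal network.} The first $K$ agents play 0. A later agent sees $x=\tilde a_{n-1}$ and zeros. So $\psi(x^*)\ge x-c_1$ unless $x>c_1$ and $\delta\eta_n<-x$, in which case $\psi(x^*)=0$. With $\Phi$ the standard normal distribution function,
\[
\EE_1[e^{-\mu\psi(x^*)}\mid x]\le(1+\kappa_\delta)e^{-\mu(x-c_1)},\qquad
\kappa_\delta=\sup_{x>c_1}\Phi(-x/\delta)e^{\mu(x-c_1)} .
\]
As $\delta\to0$, we have $\kappa_\delta\to0$. For small $\delta$, \eqref{eq:moments} then gives $\EE_1e^{-\mu\tilde a_n}\le e^{-\alpha(n-K)}$. Since $(1-a_n)^2\le e^{-\mu\tilde a_n}$, the speed is at least $\alpha$. Fix a $\delta>0$ that works in both states.

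\emph{Step 3: wrong confidence is rare on every network.} Let $U_n$ be the larger of 0 and the maximum of $-\sum_{j\in\pi}(\hat s_j+c_0)$ over paths $\pi$ starting at $n$. We claim that
\begin{equation}\label{eq:U}
\tilde a_n\ge-c_0-U_n,\qquad \PP_1(U_n>x)\le\frac{e^{-\nu x}}{1-\rho}.
\end{equation}
The first inequality is clear for an agent with no neighbors. For the others, induction gives $\psi(x^*)\ge-\max_{j\in N(n)}U_j$, and so
\[
\tilde a_n+c_0\ge\hat s_n+c_0-\max_{j\in N(n)}U_j\ge-U_n.
\]
The second follows from Markov's inequality and \eqref{eq:moments}, because at most $K^r$ paths of $r$ agents start at $n$.

\emph{Step 4: correct confidence builds along a long path.} Take agents $n_0<n_1<\dots<n_d=n$, each observing the previous one. Fix an integer $\ell\ge2$, suppose $d\ge2\ell$, and write $\bar k=\max\{k,\ell\}$. Call an index $0\le i\le d/2$ \emph{safe} if, for all $1\le k\le d-i$,
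\begin{enumerate}
\item[(i)] $c_0+U_j\le\gamma\bar k$ for every neighbor $j$ of $n_{i+k}$;
\item[(ii)] $\sum_{r=1}^k(\hat s_{n_{i+r}}-c_1)\ge5\gamma k-\gamma\bar k$;
\item[(iii)] $\delta\eta_{n_{i+k}}\ge-\gamma\bar k$.
\end{enumerate}
Call it \emph{lucky} if $\delta\eta_{n_{i+k}}\ge3\gamma\ell$ for $k=1,\dots,\ell$.

Suppose $i$ is safe and lucky, and put $x_k=\tilde a_{n_{i+k}}$. By (i) and \eqref{eq:U}, $x_0\ge-\gamma\ell$. As long as $n_{i+1},\dots,n_{i+k}$ all select their largest observation, (ii) gives
\[
x_k\ge-\gamma\ell+5\gamma k-\gamma\bar k .
\]
By induction they all do. Indeed, for agent $n_{i+k}$ the quantity $\bar x+\underline x+\delta\eta$ is at least $-2\gamma\ell-\gamma\ell+3\gamma\ell=0$ if $k\le\ell$, and at least $3\gamma(k-1)-2\gamma k\ge0$ if $k>\ell$. Therefore $\tilde a_n\ge3\gamma(d-i)\ge\gamma d$.

Condition on all signals and on the variables $\min\{\delta\eta_j,-\gamma\ell\}$. This determines which indices are safe. For a safe index, it reveals about the next $\ell$ noise terms only that $\delta\eta\ge-\gamma\ell$. So a safe index is lucky with conditional probability at least $q_\ell=\Phi(-3\gamma\ell/\delta)^\ell$, independently across indices at least $\ell$ apart. Let $G$ be the number of unsafe indices. If $G\le d/4$, there are at least $d/(4\ell)$ safe indices spaced at least $\ell$ apart. Thus
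\begin{equation}\label{eq:takeoff}
\PP_1(\tilde a_n<\gamma d)\le\PP_1(G>d/4)+(1-q_\ell)^{d/(4\ell)}.
\end{equation}

Below, $B$ and $c$ are positive constants that may change from line to line but do not depend on $\ell$ or $d$. For given $i$ and $k$, each of (i)--(iii) fails with probability at most $Be^{-c\bar k}$. This follows from \eqref{eq:U}, Hoeffding's inequality for bounded variables, and the Gaussian tail, respectively. By Markov's inequality, $\PP_1(G>d/4)\le B\ell e^{-c\ell}$.

Under expanding observations, induction on $d$ shows that only finitely many agents have no path with $d$ links. So we may let $d\to\infty$ with $n$ in \eqref{eq:takeoff}, and then let $\ell\to\infty$. This proves that $a_n\to1$ in probability.

\emph{Step 5: finite memory.} Now suppose the network has memory $L$. Choose the path by following most recent neighbors from $n$ until one of the first $L$ agents is reached. Then $d\ge n/L-1$ and $n_{k+1}-n_k\le L$. By \eqref{eq:takeoff}, it suffices to find one $\ell$ for which $\PP_1(G>d/4)$ is exponentially small in $d$.

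Take $\ell$ with $\gamma\ell/2\ge c_0+Lb$. If (i) fails at $k$, some path from a neighbor of $n_{i+k}$ has $-\sum(\hat s+c_0)>\gamma\bar k-c_0$. Its members among the first $L$ agents contribute at most $Lb$. The others form a path that contributes more than $\gamma\bar k/2$, and so has at least $\gamma\bar k/(2b)$ members.

For an integer $r\ge1$, let $E(i,r)$ be the event that one of the following occurs:
\begin{itemize}
\item (ii) or (iii) fails for some $k\le d-i$ with $\bar k=r$;
\item for some $k\le\min\{2br/\gamma,\,d-i\}$, a path of $r$ agents, all later than $L$, starts at a neighbor of $n_{i+k}$ and has $\sum(\hat s+c_0)<0$.
\end{itemize}
If $i$ is unsafe, then $E(i,r)$ occurs for some $r\ge r_\ell:=\min\{\ell,\gamma\ell/(2b)\}$. The second alternative has probability at most $(2br/\gamma)\rho^r$, so $\PP_1(E(i,r))\le Be^{-cr}$. Moreover, $E(i,r)$ depends only on the data of agents within distance $Ar$ of $n_i$, where $A=L(1+2b/\gamma)$. Since $|n_i-n_{i'}|\ge|i-i'|$, events whose intervals $[i-Ar,i+Ar]$ are disjoint are mutually independent.

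Suppose $G>d/4$, and assign one such interval to each unsafe index. Selecting greedily from the longest gives disjoint intervals whose threefold enlargements cover all unsafe indices. An enlargement contains at most $7Ar$ integers, so the selected values of $r$ sum to at least $d/(28A)$. A union bound over all such families gives
\[
\PP_1(G>d/4)\le e^{-cd/(56A)}\Bigl(1+\sum_{r\ge r_\ell}Be^{-cr/2}\Bigr)^{d}.
\]
For large $\ell$ this is exponentially small in $d$, so the speed is positive.
\end{proof}

For part (b) and for Theorem~\ref{thm:poly}, we need an auxiliary lemma. On a tournament network, let
\[
Z_v=K^{-t(v)}\sum_{\pi=(v_t,\dots,v_0)}\exp\Bigl(\sum_{i=1}^{t}\tilde s_{v_i}\Bigr),
\]
where the sum is over paths from $v$ to stage 0. So $Z_v=1$ in stage 0, and afterward $Z_v$ is $e^{\tilde s_v}$ times the average of $Z$ over the neighbors of $v$. The law of $(Z_v)$ under $\PP^*$ does not depend on $m$. Let $\bar Z_j$ be the average of $Z$ over the finalists of stage $j$.

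\begin{lem}\label{lem:criterion}
Fix the widths and heights. Suppose an imitative rule satisfies $\EE_1(1-a_n)^2\le\epsilon_n$ on the royal network, where $(\epsilon_n)_{n\ge0}$ decreases to $0$. Suppose also that there are numbers $\zeta_v>0$, not depending on $m$, such that
\[
\inf_vZ_v/\zeta_v>0\quad\PP^*\text{-almost surely},\qquad\sum_v\epsilon_{t(v)}/\zeta_v<\infty .
\]
Then the rule mislearns on the tournament network for all large $m$.
\end{lem}

\begin{proof}
Let $g(x)=(1+e^x)^{-2}$ be the loss from log action $x$ in state 1. It is strictly decreasing, so $g(V_v)\le g(X(\pi))$ for every path $\pi$ from $v$ to stage 0. Multiplying by $\exp(\sum_{i\ge1}\tilde s_{v_i})$ changes the law of the signals of $v_1,\dots,v_t$ from $F_0$ to $F_1$. Under the changed law, $X(\pi)$ is distributed as the log action of agent $m+t(v)$ on the royal network in state 1. Averaging over paths gives $\EE^*[Z_vg(V_v)]\le\epsilon_{m+t(v)}$. Hence
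\[
\EE^*\Bigl[\bigl(\inf_vZ_v/\zeta_v\bigr)\sum_vg(V_v)\Bigr]\le\sum_v\epsilon_{m+t(v)}/\zeta_v .
\]
The right side tends to 0 as $m\to\infty$, by dominated convergence. The infimum is positive and its law does not depend on $m$. So $\sum_vg(V_v)\to0$ in probability.

Fix $y$ with $\PP_1(\max_iz_i\le y)>1/2$. For large $m$, the event $\sum_vg(V_v)<g(y)$ has probability above $1/2$. On this event, every $V_v$ exceeds $y$ and $V_v\to\infty$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of part (b)]
The speed on the royal network is at most $C$, so it exceeds $H_0(\ln K)$ or $H_1(\ln K)$. We may assume the latter. Then we can choose $\theta\in(0,1)$ and numbers $\beta',\beta,\alpha$, with $\alpha$ below the speed, such that
\[
I_0(\theta)<\ln K,\qquad I_1(\theta)<\beta'<\beta<\alpha .
\]
In Lemma~\ref{lem:criterion} we may take $\epsilon_n$ to be a constant multiple of $e^{-\alpha n}$.

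Use width $K$ and a constant height $h$, so that each leaf observes all finalists of the previous stage. The ratios $\bar Z_j/\bar Z_{j-1}$ are then independent copies of a variable $Y_h$. This variable is the average of $\exp(\sum\tilde s)$ over the $K^h$ root-to-leaf paths in $K$ trees with $h$ levels, in state 0. We claim that
\begin{equation}\label{eq:free}
\EE_0\ln Y_h>-\beta h\quad\text{for some }h .
\end{equation}

Let $\tau=\Lambda'(\theta)$ and $q_\ell=\PP_0(\tilde s_1+\dots+\tilde s_\ell\ge\ell\tau)$. By Cram\'er's theorem, $q_\ell=e^{-\ell I_0(\theta)+o(\ell)}$. Since $I_0(\theta)-\tau=I_1(\theta)$, we can fix $\ell$ with $K^\ell q_\ell>1$ and $q_\ell e^{\ell\tau}\ge e^{-\beta'\ell}$. Cut each path into blocks of $\ell$ agents. The paths on which every block has sum at least $\ell\tau$ form a Galton--Watson process with mean offspring $K^\ell q_\ell$. By \eqref{eq:gw}, there is $c>0$ such that
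\[
\PP_0(Y_h\ge e^{-\beta'h}/2)\ge c\quad\text{for all multiples $h$ of $\ell$.}
\]

Next, add $k$ levels on top. The variable $Y_{h+k}$ is at least $K^{-k}\exp(-\sum|\tilde s|)$ times the maximum of $K^k$ independent copies of $Y_h$, where the sum is over the agents in the top $k$ levels. If none of the last $K^k-1$ copies reaches $e^{-\beta'h}/2$, bound the maximum below by the first copy. That copy is independent of the others and satisfies $\EE_0\ln Y_h\ge-h\KL(F_0\|F_1)$ by Jensen's inequality. So, for a constant $B_k$ independent of $h$,
\[
\EE_0\ln Y_{h+k}\ge-B_k-\beta'h-(1-c)^{K^k-1}h\KL(F_0\|F_1).
\]
Taking $k$ large and then $h$ large proves \eqref{eq:free}.

Fix $h$ as in \eqref{eq:free}. By the strong law of large numbers, $j^{-1}\ln\bar Z_j$ converges almost surely to a limit above $-\beta h$. For $v$ in stage $j+1$, we have $\ln Z_v\ge\ln\bar Z_j-\sum|\tilde s|$, where the sum is over that stage. These sums are identically distributed and integrable, so they are almost surely $o(j)$. Hence $\inf_vZ_v/\zeta_v>0$ for $\zeta_v=e^{-\beta t(v)}$. The number of agents with a given value of $t(v)$ is bounded and $\beta<\alpha$, so Lemma~\ref{lem:criterion} applies.
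\end{proof}

\subsection{Proof of Theorem \ref{thm:poly}}

\begin{proof}
We may assume $\ln K>\KL(F_1\|F_0)=\Lambda'(1)$. By light tails, $\Lambda$ is finite near 1. So there is $p\in(1,2]$ with
\[
b:=\EE_0e^{p\tilde s}<\infty,\qquad\rho:=K^{1-p}b<1 .
\]
Fix a positive integer $\kappa$ with $\rho^\kappa K^p\le1$ and a number $\gamma$ with $\gamma(1-1/p)>1$. Use the tournament network with
\[
w_j=\lceil\gamma\log_K(j+2)\rceil,\qquad h_j=(1+\kappa)w_{j-1}.
\]
The height of stage $j$ is $O(\ln j)$, and its size is at most polynomial in $j$.

We first show that $\inf_j\bar Z_j>0$ almost surely. Independent nonnegative variables $Y_i$ satisfy
\begin{equation}\label{eq:lp}
\EE\Bigl(\sum_iY_i\Bigr)^p\le\sum_i\EE Y_i^p+\Bigl(\sum_i\EE Y_i\Bigr)^p .
\end{equation}
To see this, bound $(\sum_iY_i)^p$ by $\sum_iY_i\bigl[Y_i^{p-1}+(\sum_{k\ne i}Y_k)^{p-1}\bigr]$, and use independence and Jensen's inequality.

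Condition on all data through stage $j-1$, divide every $Z_v$ by $\bar Z_{j-1}$, and write $w=w_{j-1}$. The finalists of stage $j-1$ now have $Z\le K^w$. Number the levels of stage $j$ from the leaves, starting at 1. At level $i$, let $e_i$ be the largest conditional mean of $Z_v$ and $M_i$ the largest conditional $p$th moment. Put $M_0=K^{wp}$. We have $e_i\le K^w$ for all $i$. At every level $i\ge w$, all conditional means equal 1, because the paths from such an agent reach all previous finalists equally often. By \eqref{eq:lp},
\[
M_i\le\rho M_{i-1}+be_i^p .
\]
With $B=b/(1-\rho)\ge1$, this gives $M_w\le BK^{wp}$, and then
\[
M_{h_j}\le\rho^{\kappa w}BK^{wp}+B\le2B.
\]

So $\bar Z_j/\bar Z_{j-1}$ is an average of $W_j$ conditionally independent variables with mean 1 and $p$th moment at most $2B$. The inequality of von Bahr and Esseen (1965) states that $\EE|\sum_i\xi_i|^p\le2\sum_i\EE|\xi_i|^p$ for independent centered variables and $1\le p\le2$. It yields
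\[
\EE^*\bigl|\bar Z_j/\bar Z_{j-1}-1\bigr|=O\bigl(W_j^{-(1-1/p)}\bigr),
\]
which is summable. Every ratio is positive, so $\bar Z_j$ converges almost surely to a positive limit.

Now let $v$ be in stage $j\ge2$. Using only the data through stage $j-2$, choose a path from $v$ to the finalist of that stage with the largest $Z$. It has at most $h_j+h_{j-1}=O(\ln j)$ links. If $S$ is the sum of the log signals on it in stages $j-1$ and $j$, then
\[
Z_v\ge K^{-h_j-h_{j-1}}e^S\bar Z_{j-2}.
\]
With $\epsilon$ from the light-tail assumption, Markov's inequality gives $\PP^*(S<-A_1\ln j)\le j^{-\epsilon A_1+O(1)}$. For a large enough $A_1$, these probabilities are summable over all $v$. By the Borel--Cantelli lemma, there is a constant $A_2$ such that $\inf_vZ_v/\zeta_v>0$ almost surely, where $\zeta_v=(j+1)^{-A_2}$ for $v$ in stage $j$.

Agents in stage $j$ have $t(v)\ge j$, and there are polynomially many of them. So $\sum_v(t(v)+1)^{-A}/\zeta_v<\infty$ for some $A$ depending only on $K$, $F_0$, and $F_1$. Lemma~\ref{lem:criterion}, with $\epsilon_n$ a constant multiple of $(n+1)^{-A}$, completes the proof.
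\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}

\noindent\hspace*{-1.5em}Acemoglu, D., M. A. Dahleh, I. Lobel, and A. Ozdaglar (2011): ``Bayesian learning in social networks,'' \emph{Review of Economic Studies}, 78, 1201--1236.

Arias-Castro, E., E. J. Cand\`es, H. Helgason, and O. Zeitouni (2008): ``Searching for a trail of evidence in a maze,'' \emph{Annals of Statistics}, 36, 1726--1757.

Arieli, I., Y. Babichenko, and M. Mueller-Frank (2021): ``Sequential naive learning,'' arXiv:2101.02897.

Bala, V. and S. Goyal (1998): ``Learning from neighbours,'' \emph{Review of Economic Studies}, 65, 595--621.

Biggins, J. D. (1976): ``The first- and last-birth problems for a multitype age-dependent branching process,'' \emph{Advances in Applied Probability}, 8, 446--459.

Chernoff, H. (1952): ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Annals of Mathematical Statistics}, 23, 493--507.

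Cover, T. M. (1969): ``Hypothesis testing with finite statistics,'' \emph{Annals of Mathematical Statistics}, 40, 828--835.

Dasaratha, K. and K. He (2019): ``Aggregative efficiency of Bayesian learning in networks,'' arXiv:1911.10116.

Dasaratha, K. and K. He (2020): ``Network structure and naive sequential learning,'' \emph{Theoretical Economics}, 15, 415--444.

Dasaratha, K. and K. He (2021): ``An experiment on network density and sequential learning,'' arXiv:1909.02220.

Derrida, B. and H. Spohn (1988): ``Polymers on disordered trees, spin glasses, and traveling waves,'' \emph{Journal of Statistical Physics}, 51, 817--840.

Drakopoulos, K., A. Ozdaglar, and J. N. Tsitsiklis (2013): ``On learning with finite memory,'' \emph{IEEE Transactions on Information Theory}, 59, 6859--6872.

Eyster, E. and M. Rabin (2010): ``Na\"ive herding in rich-information settings,'' \emph{American Economic Journal: Microeconomics}, 2, 221--243.

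Eyster, E. and M. Rabin (2014): ``Extensive imitation is irrational and harmful,'' \emph{Quarterly Journal of Economics}, 129, 1861--1898.

Golub, B. and M. O. Jackson (2010): ``Na\"ive learning in social networks and the wisdom of crowds,'' \emph{American Economic Journal: Microeconomics}, 2, 112--149.

Hoeffding, W. (1965): ``Asymptotically optimal tests for multinomial distributions,'' \emph{Annals of Mathematical Statistics}, 36, 369--401.

Kahane, J.-P. and J. Peyri\`ere (1976): ``Sur certaines martingales de Benoit Mandelbrot,'' \emph{Advances in Mathematics}, 22, 131--145.

Lee, I. H. (1993): ``On the convergence of informational cascades,'' \emph{Journal of Economic Theory}, 61, 395--411.

Molavi, P., A. Tahbaz-Salehi, and A. Jadbabaie (2018): ``A theory of non-Bayesian social learning,'' \emph{Econometrica}, 86, 445--490.

Page, E. S. (1954): ``Continuous inspection schemes,'' \emph{Biometrika}, 41, 100--115.

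Smith, L. and P. S{\o}rensen (2000): ``Pathological outcomes of observational learning,'' \emph{Econometrica}, 68, 371--398.

von Bahr, B. and C.-G. Esseen (1965): ``Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$,'' \emph{Annals of Mathematical Statistics}, 36, 299--303.

\endgroup
\end{document}
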